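# One-Sided Matrix Tracking on Distributed Data

Claude

*Autonomous unpublished manuscript*

The deterministic protocol of Ghashami, Phillips and Li tracks a matrix $A$, whose rows arrive at $m$ sites, by a sketch $B$ with $0\le\|Ax\|^2-\|Bx\|^2\le\varepsilon\|A\|_F^2$ for every unit vector $x$. It sends $O(m/\varepsilon)$ rows each time $\|A\|_F^2$ doubles. Their problem does not require the left inequality, which says that $B$ never overestimates. This paper asks what that inequality costs.

For heavy hitters it is free, and randomization still saves a factor $\sqrt m$. For matrices the price depends on the dimension $d$. For integer rows and $m\le1/\varepsilon^2$, the randomized communication complexity is, up to logarithmic factors, $\sqrt m/\varepsilon$ rows when $d\le1/\varepsilon$, then $\sqrt{md/\varepsilon}$ rows until $d=m/\varepsilon$, and $m/\varepsilon$ rows beyond. In high dimension the deterministic protocol is therefore optimal even among randomized protocols. We also give nearly matching bounds when a small overestimate is tolerated, and for arbitrary real rows.

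## 1 Introduction

In distributed matrix tracking [1], each row of a matrix arrives at one of $m$ sites, and a coordinator $C$ keeps a small sketch of all the rows so far. The problem allows error $\varepsilon\|A\|_F^2$ of either sign in each direction. Frequent Directions [2] and the deterministic protocol P2 of [1] give more, namely $B^TB\preceq A^TA$. The sampling protocol P3 of [1] does not.

**Motivation.** The relation $B^TB\preceq A^TA$ makes a sketch safe to use. Every exact linear constraint on the rows of $A$ also holds for $B$. The remainder $A^TA-B^TB$ is itself a covariance matrix. For every $\lambda>0$ we have $(B^TB+\lambda I)^{-1}\succeq(A^TA+\lambda I)^{-1}$, so leverage scores and confidence widths computed from $B$ are valid upper bounds.

For frequencies the analogous property costs nothing: subtract the error bound from each estimate and clip at zero. The close parallel between frequencies and matrices developed in [1] suggests that the same should hold here. We show that it does not.

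**One-sided matrix tracking.** The stream is fixed in advance. It has at most $N$ rows $a\in\mathbb R^d$, each with $1\le\|a\|^2\le\beta$, and $N$ is known. As is customary for randomized tracking [3], we assume $m\le1/\varepsilon^2$.

**Definition 1** ($(\varepsilon,\eta)$-tracking). Let $0\le\eta\le\varepsilon<1$. At all times $C$ must hold a matrix $B$ such that, for every unit vector $x$,
$$-\eta\|A\|_F^2\;\le\;\|Ax\|^2-\|Bx\|^2\;\le\;\varepsilon\|A\|_F^2 .$$
The case $\eta=0$ is *one-sided*, and the case $\eta=\varepsilon$ is the problem of [1].

**Additional notations.** For a matrix, $\|\cdot\|$ is the spectral norm. For $T\succeq0$, $T^+$ is the pseudoinverse, $T^{+/2}$ is its square root, and $\operatorname{pdet}T$ is the product of the nonzero eigenvalues. With failure probability $\delta$, put
$$L=\ln(48dN^2/\delta),\qquad r(D)=\frac1\varepsilon\min\Big\{m,\ \sqrt{m(1+\varepsilon D)}\Big\}.$$

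**Our contributions.** We prove the following bounds, up to logarithmic factors.

| Guarantee | Input rows | Rows communicated |
|---|---|---|
| $\eta=0$ | integer | $r(d)$ |
| $\eta>0$ | integer or real | $r(\min\{d,1/\eta\})$ |
| $\eta=0$ | real | $\min\{m,\ d+\sqrt m\}/\varepsilon$ |

Upper bounds count messages of $d$ numbers, as in [1]. The lower bounds are $d$ times the table entry, in bits. For integer rows every number sent has $O(\log(d\beta N))$ bits, so there the bounds also match in bits. Specifically:

- Section 4.1 gives one protocol for the first two lines. In high dimension and for $\eta\ge\varepsilon/m$, it sends about $\sqrt{m/(\varepsilon\eta)}$ rows. At $\eta=\varepsilon$ this is, up to logarithmic factors, the $\sqrt m/\varepsilon$ bound left open in [1, Appendix C].
- Section 4.2 treats real rows, with no assumption on the condition number.
- Section 5 proves the lower bounds for all interactive randomized protocols. Randomization saves nothing once $d\ge m/\varepsilon$ for integer rows, or once $d\ge m$ for real rows.

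Section 2 reviews earlier work and Section 3 sets up the tools. The results are theoretical, and we report no experiments.

## 2 Related work

**Distributed matrix sketches.** P2 solves one-sided tracking with $O((m/\varepsilon)\log(\beta N))$ rows [1, Theorem 4]. AeroSketch [5] improves its running time at the same communication. The closest work is by Huang, Lin, Zhang and Zhang [4], on computing a sketch once. They show that deterministic protocols need about $m/\varepsilon$ rows, and they give a randomized protocol with about $\sqrt m/\varepsilon$ rows and two-sided error. We know of no earlier one-sided protocol that improves on the $m/\varepsilon$ rate, and of no lower bound that separates the two kinds of error.

**Counts and heavy hitters.** Huang, Yi and Zhang [3] obtained the $\sqrt m/\varepsilon$ rate for counts and frequencies. Cohen, Shechner and Stemmer [7] count by alternating sampling with exact synchronization. We borrow that pattern, but synchronize one direction at a time. Indyk, Narayanan and Woodruff [6] study one-sided frequency estimation in a single stream, where the difficulty comes from $\ell_p$ error with $p>1$.

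**Other related work.** Downweighting rows of high leverage is due to Cohen et al. [8]. Our bounds on sums of leverage scores adapt the determinant argument of [9], its versions for singular and integer matrices [10, 11], and the random-order arguments of [8, 10]. Removing an inexact direction by means of one matrix-vector product also appears in [5]. Lemma 2 is a variant of standard matrix martingale bounds [12, 13]. Section 5 uses the information method [14] and, as in [9], inputs of geometrically growing scale.

## 3 Insights, Certificates and Rounds

Suppose that site $j$ holds the row $e_0+e_j$. Any $B$ with $B^TB\preceq A^TA$ has the form $UA$ with $\|U\|\le1$. If $B$ is built from the rows of only $q$ sites, then $\|Be_0\|^2\le q$. So certifying half of the weight along $e_0$ takes half of the sites. Rescaling a sample is not allowed, because it overestimates the light directions $e_j$.

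The lower bounds develop this example. The upper bounds rest on the observation that it suffices to control the interaction between heavy and light directions.

**A certificate.** We keep two estimates of a covariance matrix $S$. The first has small additive error. The second need not be symmetric, and its error on $x$ is small relative to $x^TSx$. A Nyström-like formula combines them.

**Lemma 1.** *Let $S\succeq0$ and $\gamma>0$, and let $\hat S$ be symmetric. Suppose that*
$$\|S-\hat S\|\le2\gamma,\qquad \|(S-\hat R)x\|^2\le28\gamma\,x^TSx\quad\text{for all }x.\tag{1}$$
*Then $M=\hat R+\hat R^T-\hat S+31\gamma I$ is positive definite, and $X=\hat R^TM^{-1}\hat R\succeq0$ satisfies $S-33\gamma I\preceq X\preceq S$.*

*Proof.* By (1), $S-\hat R=\Delta S^{1/2}$ for some $\Delta$ with $\|\Delta\|^2\le28\gamma$. Put $G=S^{1/2}-\Delta$, so that $\hat R=GS^{1/2}$. Then
$$GG^T=\hat R+\hat R^T-S+\Delta\Delta^T\preceq M-\gamma I .$$
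Hence $M\succ0$ and $G^TM^{-1}G\preceq I$, which gives $X\preceq S$. Expanding $(\hat R-M)^TM^{-1}(\hat R-M)\succeq0$ gives
$$X\succeq\hat R+\hat R^T-M=\hat S-31\gamma I\succeq S-33\gamma I.\qquad\square$$

**Concentration under contractions.** The coordinator will project its errors, and rescale them, in ways that depend on the sample. The next lemma, proved in Appendix A, allows for both.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with means $p_t$, where $n\le N$. Let $M_t$ be a symmetric $k\times k$ matrix determined by $\xi_1,\dots,\xi_{t-1}$, with $\|M_t\|\le1/2$. Let $\Gamma_t$ be determined by $\xi_1,\dots,\xi_t$, with $\|\Gamma_t\|\le1$. Starting from $Y_0=Z_0=0$, define*
$$Y_t=\Gamma_t\big(Y_{t-1}+(\xi_t-p_t)M_t\big)\Gamma_t^T,\qquad Z_t=\Gamma_t\big(Z_{t-1}+\xi_tM_t^2\big)\Gamma_t^T .$$
*Except with probability $2kNe^{-L}$, we have $Y_t\preceq Z_t+LI$ for all $t$.*

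**Rounds.** The weight of a row is its squared norm. The first row is sent to $C$. Each round begins with $C$ collecting and broadcasting $F=\|A\|_F^2$. A site reports its unreported weight whenever this reaches $F/m$, and the round ends when the reports add up to at least $F$.

A round thus costs $O(m)$ scalars, and its rows other than the last weigh less than $2F$ in total. Since $F$ at least doubles, there are $O(\log(2\beta N))$ rounds, and the values of $F$ used so far sum to at most $2\|A\|_F^2$. The round boundaries depend only on the stream.

For a sample size $s\ge264L/\varepsilon$ to be chosen later, a round uses
$$\gamma=\frac{\varepsilon F}{132},\qquad \mu=\frac{\eta F}2,\qquad \tau=\frac Fs,\qquad \omega_0=\frac{L\tau}\gamma\le\frac12,\qquad \ell_0=\frac1{8L}.$$
A row is *large* if its weight is at least $\tau$, and *small* otherwise. Large rows are sent to $C$ and kept exactly. The target of the round is
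$$S=\mu I+\sum aa^T,$$
summed over its small rows so far.

**Creating the sketch.** Suppose that (1) always holds. Let $X_{\rm tot}$ be the sum of $aa^T$ over the rows kept exactly, plus the latest matrix $X$ from Lemma 1 for each round. The values of $\mu$ sum to some $\bar\mu\le\eta\|A\|_F^2$, and
$$A^TA+\big(\bar\mu-\tfrac\varepsilon2\|A\|_F^2\big)I\;\preceq\;X_{\rm tot}\;\preceq\;A^TA+\bar\mu I .$$
Let $B^TB$ consist of the top $\lceil2/\varepsilon\rceil$ eigenpairs of $X_{\rm tot}$. By the right inequality, each discarded eigenvalue is at most $\bar\mu+\frac\varepsilon2\|A\|_F^2$. Hence $B$ satisfies Definition 1. It remains only to maintain (1).

## 4 One-Sided Matrix Tracking

We continue the numbering of [1], which has four protocols.

### 4.1 Protocol 5: Sampling with Queries

Sites sample rows by weight. The coordinator keeps a matrix $T$ recording the directions that the sample already supports. It trusts a sample for $\hat R$ only if its leverage with respect to $T$ is low. A further matrix $V$ records the uncertainty in each direction. When $V$ grows large along some $v$, the coordinator asks for $Sv$.

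> **Algorithm 4.1. P5 (at site $j$)**
>
> 1. At the start of a round, set $S_j=0$.
> 2. On a large row, send it to $C$.
> 3. On a small row $a$, add $aa^T$ to $S_j$, and send $a$ with probability $p=\|a\|^2/\tau$.
> 4. On a query $v$, reply with $S_jv$.

For a small row put $y=a/\sqrt p$, so that $\|y\|^2=\tau$ and $aa^T=p\,yy^T$. Its *leverage* is $\ell=y^TT^+y$ if $y$ lies in the range of $T$, and $\ell=\infty$ otherwise. The row is *low* if $\ell\le\ell_0$, and *high* otherwise. Set
$$\omega=\min\{1,\ell/\ell_0\},\qquad c=\min\{1,\ell_0/\ell\}.$$

> **Algorithm 4.2. P5 (at $C$)**
>
> At the start of a round, set $\hat S=\hat R=T=\mu I$ and $V=0$. On a sampled small row $a$:
>
> 1. Compute $\ell,\omega,c$. If $a$ is low, add $yy^T$ to $\hat R$. Add $aa^T+c\,yy^T$ to $T$.
> 2. Add $yy^T$ to $\hat S$, and add $(\omega_0+\omega)yy^T$ to $V$.
> 3. While $\|V\|>\gamma$:
>    - Take a unit top eigenvector $u$ of $V$, and round $\sqrt d\,u$ to the nearest integer vector $v$.
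>    - Query all sites with $v$, and put $Q=I-vv^T/\|v\|^2$.
>    - Set $\hat S\leftarrow Q\hat SQ+(S-QSQ)$, $\ \hat R\leftarrow Q\hat R+(I-Q)S$, and $V\leftarrow QVQ$.

Step 3 needs only $Sv=\mu v+\sum_jS_jv$. It replaces $S-\hat S$ by $Q(S-\hat S)Q$, and $S-\hat R$ by $Q(S-\hat R)$.

**Error analysis.** Number the small rows of a round by $t=1,2,\dots$, and let $\xi_t$ indicate that row $t$ is sampled. Define $\ell_t,\omega_t,c_t$ for every row, sampled or not, from the matrix $T_{t-1}$ held just before it. These quantities do not depend on $\xi_t$.

Let $\Pi_t$ be the product of the projections applied at step $t$. At time $n$, write $\tilde y_t=\Pi_n\cdots\Pi_ty_t$. Then
$$S-\hat S=\sum_t(p_t-\xi_t)\tilde y_t\tilde y_t^T,\qquad 
S-\hat R=\underbrace{\sum_{t\text{ low}}(p_t-\xi_t)\tilde y_ty_t^T}_{E_{\rm lo}}+\underbrace{\sum_{t\text{ high}}p_t\tilde y_ty_t^T}_{E_{\rm hi}} .$$
Also $V=V_0+V_1$, where
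$$V_0=\omega_0\sum_t\xi_t\tilde y_t\tilde y_t^T,\qquad V_1=\sum_t\xi_t\omega_t\tilde y_t\tilde y_t^T .$$

**Lemma 3.** *Let the queries be chosen by any rule based on the samples so far. Except with probability $\delta/(4N)$, the following hold throughout a round.*

*(a) If $\|V_0\|\le\gamma$, then $\|S-\hat S\|\le2\gamma$.*

*(b) If $\|V_1\|\le\gamma$, then $\|(S-\hat R)x\|^2\le28\gamma\,x^TSx$ for all $x$.*

*Proof.* We apply Lemma 2 four times with $k=d$ and once with $k=2d$. The total failure probability is $12dNe^{-L}=\delta/(4N)$.

(a) Take $M_t=\pm(L/\gamma)y_ty_t^T$, of norm $\omega_0$, and $\Gamma_t=\Pi_t$. Then $Y_n=\mp(L/\gamma)(S-\hat S)$ and $Z_n=(L/\gamma)V_0$. So $\pm(S-\hat S)\preceq V_0+\gamma I$.

(b) *First we show $T\preceq6S$.* Put
$$W_t=T_t^{+/2},\qquad z_t=W_{t-1}y_t,\qquad K_t=W_tT_{t-1}^{1/2}.$$
Since $T_{t-1}\preceq T_t$, we have $\|K_t\|\le1$. If $\ell_t<\infty$, then $\|z_t\|^2=\ell_t$ and $K_n\cdots K_tz_t=W_ny_t$.

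Take $M_t=4Lc_tz_tz_t^T$ and $\Gamma_t=K_t$. Here $\|M_t\|\le4L\ell_0=1/2$, so $M_t^2\preceq M_t/2$. With $U=\sum_t\xi_tc_ty_ty_t^T$, Lemma 2 gives
$$W_n\Big(2U-4\sum_tp_tc_ty_ty_t^T\Big)W_n\preceq I .$$
Every $y_t$ with $c_t>0$ lies in the range of $T$, so this implies $2U\preceq4S+T$. By construction $T\preceq S+U$. Hence $U\preceq5S$ and $T\preceq6S$.

*High rows.* Take $M_t=-(L/\gamma)y_ty_t^T$ for high rows and $M_t=0$ otherwise, with $\Gamma_t=\Pi_t$. High rows have $\omega_t=1$, so
$$\sum_{t\text{ high}}p_t\tilde y_t\tilde y_t^T\preceq(1+\omega_0)V_1+\gamma I\preceq2.5\gamma I .$$
By Cauchy–Schwarz,
$$\|E_{\rm hi}x\|^2\le2.5\gamma\sum_tp_t\langle y_t,x\rangle^2\le2.5\gamma\,x^TSx .$$

*Low rows.* Take $\Gamma_t=\operatorname{diag}(\Pi_t,K_t)$. Let $M_t=0$ for high rows, and for low rows let
$$M_t=\frac L{\sqrt\gamma}\begin{pmatrix}0&y_tz_t^T\\ z_ty_t^T&0\end{pmatrix}.$$
Then $\|M_t\|^2\le L^2\tau\ell_0/\gamma=\omega_0/8$. The top eigenvalue of $Y_n$ is $(L/\sqrt\gamma)\|E_{\rm lo}W_n\|$, and
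$$Z_n=\frac{L^2}\gamma\operatorname{diag}\Big(\sum_{t\text{ low}}\xi_t\ell_t\tilde y_t\tilde y_t^T,\ \ \tau\,W_n\Big(\sum_{t\text{ low}}\xi_ty_ty_t^T\Big)W_n\Big).$$
The first block inside the parentheses is at most $\ell_0V_1$. The second is at most $\tau I$, because low samples enter $T$ with $c_t=1$. So $Z_n\preceq(L/2)I$, and $\|E_{\rm lo}W_n\|\le1.5\sqrt\gamma$.

Since $E_{\rm lo}=E_{\rm lo}W_nT^{1/2}$, we get
$$\|E_{\rm lo}x\|^2\le2.25\gamma\,x^TTx\le13.5\gamma\,x^TSx .$$
Finally, $(\sqrt{2.5}+\sqrt{13.5})^2<28$. $\square$

**Communication analysis.** The queries are paid for by the total $\Lambda=\sum_t\xi_t\omega_t$ of a round. Define
$$D=\begin{cases}d\ln\big(1+\frac1{d\eta}\big)&\text{if }\eta>0,\\[2pt] d\ln(2\beta N)&\text{if }\eta=0\text{ and the rows are integer.}\end{cases}$$
In the first case $D\le\min\{1/\eta,\ d\ln(1+1/\eta)\}$.

**Lemma 4.** *In both cases $\mathbf E[\Lambda]=O(LD)$.*

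*Proof.* A sample with $\ell<\infty$ multiplies $\operatorname{pdet}T$ by
$$1+(p+c)\ell\;\ge\;1+\ell_0\omega\;\ge\;e^{\ell_0\omega/2}.\tag{2}$$
A sample with $\ell=\infty$ multiplies it by the squared distance from $a$ to the range of $T$. Each sample adds at most $2\tau$ to $\operatorname{tr}T$. The small rows weigh at most $3F$, so the expected total added is at most $6F$.

If $\eta>0$, every leverage is finite, and
$$\ell_0\Lambda/2\le\ln\det(T/\mu)\le d\ln\big(\operatorname{tr}T/(d\mu)\big).$$
By Jensen's inequality, the right side has expectation at most $d\ln(1+12/(d\eta))\le12D$.

If $\eta=0$, at most $d$ samples have $\ell=\infty$. The product of their squared distances is the Gram determinant of linearly independent integer vectors, so it is at least $1$. Hence
$$\ell_0(\Lambda-d)/2\le\ln\operatorname{pdet}T\le d\ln(1+\operatorname{tr}T),$$
whose expectation is at most $d\ln(1+6\beta N)=O(D)$. $\square$

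**Theorem 1.** *Suppose that $\eta>0$, or that $\eta=0$ and the rows are integer. With probability at least $1-\delta$, P5 solves $(\varepsilon,\eta)$-tracking at all times, with a sketch of $\lceil2/\varepsilon\rceil$ rows. Its expected communication is*
$$O\Big(\big(\sqrt L\,r(D)+L/\varepsilon\big)\log(2\beta N)\Big)$$
*rows. For integer rows, all numbers sent are integers of $O(\log(d\beta N))$ bits.*

*Proof.* Take $s=264L/\varepsilon+\sqrt L\,r(D)$. Step 3 keeps $\|V\|\le\gamma$, so Lemma 3 gives (1). There are at most $N$ rounds, and correctness follows from Section 3.

A round sends at most $3s$ large or sampled rows in expectation. In a query, $\|v-\sqrt d\,u\|\le\sqrt d/2$, so $\langle u,v\rangle^2\ge\frac34\|v\|^2$. The query therefore lowers $\operatorname{tr}V$ by $v^TVv/\|v\|^2\ge\frac34\gamma$. A sample raises $\operatorname{tr}V$ by $(\omega_0+\omega)\tau$. Since also $\mathbf E[\Lambda]\le3s$, the expected number of queries is at most
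$$\frac{4\tau}{3\gamma}\big(3s\omega_0+\mathbf E[\Lambda]\big)=O\Big(\min\Big\{\frac1\varepsilon,\ \frac{L(1+\varepsilon D)}{\varepsilon^2s}\Big\}\Big).$$
Each query costs $2m$ rows. If $r(D)=m/\varepsilon$, use the first term, and otherwise use the second. Either way the queries cost $O(\sqrt L\,r(D))$ rows. The $O(m)$ scalars are absorbed because $m\le\sqrt m/\varepsilon\le r(D)$.

The only messages are input rows, weights, the vectors $v$, and the vectors $S_jv$. This gives the last claim. $\square$

### 4.2 Protocol 6: Replay for Real Rows

For real rows and $\eta=0$, Lemma 4 fails. The light directions can keep growing by large factors, making every sample high. However, the coordinator is free to process its samples in another order, provided that it makes no queries for $\hat R$.

Protocol P6 runs Algorithm 4.1 at the sites. The coordinator maintains $\hat S$ as before, except that a sample adds only $\omega_0yy^T$ to $V$. It also gives each sample an independent uniform key. After each new sample it resets $T=\hat R=0$ and *replays* Step 1 of Algorithm 4.2 on the samples of the round, in key order.

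The following lemma is proved in Appendix B.

**Lemma 5.** *For any fixed set of samples replayed in random order, $\Lambda=O(dL^2\ln(2\beta N))$ except with probability $\delta/(4N)$.*

**Theorem 2.** *For arbitrary real rows, P6 solves one-sided tracking at all times with probability at least $1-\delta$. Its expected communication is*
$$O\Big(\frac{dL^2\ln(2\beta N)+L\sqrt m}{\varepsilon}\,\log(2\beta N)\Big)$$
*rows. The better of P6 and P2 thus sends $\min\{m,d+\sqrt m\}/\varepsilon$ rows, up to logarithmic factors.*

*Proof.* Let $s$ be a large constant times $(dL^2\ln(2\beta N)+L\sqrt m)/\varepsilon$. Lemma 3(a) covers $\hat S$. As in Theorem 1, a round makes $O(L/(\varepsilon^2s))$ queries in expectation, and these cost $O(\sqrt m/\varepsilon)$ rows.

For $\hat R$, fix a time and imagine that the unsampled small rows have keys too. Given the keys, the rows in key order form a fixed stream with independent coins and the same matrix $S$. The replay is a run of Step 1 on that stream with no queries, so Lemma 3(b) applies to it. Its hypothesis holds by Lemma 5 and the choice of $s$, because $\|V_1\|\le\tau\Lambda\le\gamma$.

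A union bound over at most $N$ rounds and $N$ times gives (1) throughout, except with probability $3\delta/4$. $\square$

## 5 Lower Bounds

We now count bits. Messages are nonempty, self-delimiting strings, and shared randomness is allowed. As usual in this model, the parties have no clock and act only on receiving a row or a message. The exchange caused by a row ends before the next row arrives. We require only that Definition 1 hold at each fixed time with probability $0.99$, and $B$ may have any number of rows.

Throughout this section, $\varepsilon$ is below a small absolute constant, $d\ge17$, $\beta\ge4d$, and $N\ge(m/\varepsilon)^2$.

**The hard streams.** Let $d'=d-1$, $h=\lceil\sqrt{d'}\rceil$, and $J=\lfloor\log_4\sqrt N\rfloor$. Choose integers $m'\le m$ and $k\le1/\varepsilon$. The stream has $J$ stages of $k$ groups each. A group $g$ in stage $i\in\{0,\dots,J-1\}$ has multiplicity $w_g=4^i$.

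In group $g$, the sites $j=1,\dots,m'$ in turn receive a batch of $w_g$ copies of the row
$$(h,\ \sigma_gx_{gj}),$$
where the $x_{gj}\in\{\pm1\}^{d'}$ are independent and uniform. There are two versions:

- In the *integer stream*, $\sigma_g=1$.
- In the *graded stream*, $\sigma_g=2^{g-kJ}$. We use this version only with $\eta=0$.

Every row has weight between $1$ and $2h^2\le4d$, and there are at most $m'k4^J\le N$ rows. The entries of the graded stream are short floating-point numbers, so its hardness does not come from high precision.

Put $Y_g=\sum_jx_{gj}$. We show that a one-sided sketch reveals each $Y_g$, and then that learning these sums is expensive.

**Lemma 6.** *There is an absolute constant $\alpha_0>0$ with the following property. Suppose that*
$$\varepsilon k\cdot\min\{\varepsilon m'kd,\ \ d+m'k+\eta m'kd\}\le\alpha_0d\tag{3}$$
*for the integer stream, or that*
$$\varepsilon k(d+m')\le\alpha_0d\tag{4}$$
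*for the graded stream. Then for each $g$, the coordinator's outputs determine $\hat Y_g$ such that $\|\hat Y_g-Y_g\|<\sqrt{m'd'}/8$ with probability at least $0.97$.*

*Proof.* Up to the end of group $g$ we have $\|A\|_F^2\le\Phi:=3h^2m'kw_g$. Let $Z$ be the lower right $d'\times d'$ block of $A^TA$ at the end of group $g$. It dominates the same block at earlier times.

A $q\times d'$ matrix of independent uniform signs has expected squared spectral norm $O(q+d')$ [15, Theorem 4.4.5]. Sum this bound over the stages of the integer stream, or over the groups of the graded stream. Both sums are geometric. By Markov's inequality, with probability $0.99$,
$$\|Z\|=O\big(w_g(d+m'k)\big)\qquad\text{or}\qquad\|Z\|=O\big(w_g\sigma_g^2(d+m')\big),$$
respectively.

With probability $0.98$, the sketch is correct both just before and just after group $g$. (Before the first group, take $B=0$.) At either time write
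$$\Delta=A^TA+\eta\|A\|_F^2I-B^TB=\begin{pmatrix}\Delta_{11}&f^T\\ f&\Delta_{22}\end{pmatrix}.$$
Correctness gives $0\preceq\Delta\preceq2\varepsilon\Phi I$. Because $B^TB\succeq0$, we also have $\Delta_{22}\preceq Z+\eta\Phi I$. Since $\Delta$ is positive semidefinite,
$$\|f\|^2\le\Delta_{11}\|\Delta_{22}\|\le2\varepsilon\Phi\cdot\min\{2\varepsilon\Phi,\ \|Z\|+\eta\Phi\}.$$
The second term of this minimum is where one-sidedness enters. When $Z$ and $\eta$ are small, it forces $f$ to be much smaller than the allowed error $\varepsilon\Phi$.

During group $g$, the lower left block of $A^TA$ increases by $w_gh\sigma_gY_g$. Let $\hat Y_g$ be the increase in the same block of $B^TB$, divided by $w_gh\sigma_g$. Then
$$\|\hat Y_g-Y_g\|^2\le\frac{24\,\varepsilon m'k}{w_g\sigma_g^2}\min\{2\varepsilon\Phi,\ \|Z\|+\eta\Phi\}.$$
Substitute $\Phi=O(dm'kw_g)$ and the bound on $\|Z\|$. The right side is then $O(m')$ times the left side of (3) or (4). For small enough $\alpha_0$ it is below $m'd'/64$. $\square$

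**Lemma 7.** *If the conclusion of Lemma 6 holds for every $g$, the expected number $b$ of bits sent is at least $kJm'd'/32$.*

*Proof.* Write the messages on a blackboard in order. Add a flag bit before each message from a site. Add a stop bit when a site finishes a batch, and when it finishes responding to a message. The resulting transcript is prefix-free and has expected length at most $2b+kJm'$.

Let $\mathcal T$ be the transcript together with all the coins. It determines the coordinator's output after each group. Given the coins, each bit depends only on the earlier bits and on the input of at most one site, which the earlier bits identify. So the inputs of different sites are independent given $\mathcal T$.

Let $I_g$ be the mutual information, in nats, between $\mathcal T$ and $(x_{g1},\dots,x_{gm'})$. The groups are independent, so
$$\sum_gI_g\le2b+kJm'.$$
We claim that $I_g\ge m'd'/8$ for each $g$. Since $d'\ge16$, the claim proves the lemma.

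Suppose that $I_g<m'd'/8$. Draw a second input $x'$ independently from the conditional law given $\mathcal T$, and let $Y'_g=\sum_jx'_{gj}$. Put
$$u_j=x_{gj}-x'_{gj},\qquad \nu=\sum_j\|u_j\|^2\le4m'd'.$$
A coordinate with conditional mean $\theta$ contributes $2(1-\theta^2)$ to $\mathbf E[\nu\mid\mathcal T]$. By Pinsker's inequality, its mutual information with $\mathcal T$ is at least $\mathbf E[\theta^2]/2$. The coordinates are independent a priori, so these informations sum to at most $I_g$. Therefore
$$\mathbf E[\nu]\ge2m'd'-4I_g\ge\tfrac32m'd',$$
and so $\Pr[\nu\ge m'd'/2]\ge1/4$.

Given $\mathcal T$, the $u_j$ are independent and symmetric. We may thus multiply them by independent random signs without changing their joint law. For fixed $u_j$, the variable $\|\sum_j\pm u_j\|^2$ has mean $\nu$ and second moment at most $3\nu^2$. By the Paley–Zygmund inequality, it is at least $\nu/8$ with probability at least $(7/8)^2/3>1/4$. Hence
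$$\Pr\big[\|Y_g-Y'_g\|\ge\sqrt{m'd'}/4\big]\ge1/16 .$$

On the other hand, $(x',\mathcal T)$ has the same law as $(x,\mathcal T)$. So with probability at least $0.94$, both $Y_g$ and $Y'_g$ are at distance less than $\sqrt{m'd'}/8$ from $\hat Y_g$. Since $0.06<1/16$, this is a contradiction. $\square$

**Theorem 3.** *Under the assumptions of this section, the following bounds hold for the worst-case expected communication of any randomized protocol.*

*(i) For $0\le\eta\le\varepsilon$, $(\varepsilon,\eta)$-tracking of integer rows needs*
$$\Omega\big(d\cdot r(\min\{d,1/\eta\})\cdot\log N\big)\ \text{bits}.$$

*(ii) One-sided tracking of real rows needs*
$$\Omega\big((d/\varepsilon)\min\{m,\ d+\sqrt m\}\log N\big)\ \text{bits}.$$

*Proof.* Lemmas 6 and 7 give $\Omega(d\,m'k\log N)$ bits whenever (3) or (4) holds. Let $\alpha$ be a small constant, and assume $\varepsilon\le\alpha/2$.

(i) Put $D_0=\min\{d,1/\eta\}$, and take
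$$m'=\lceil\alpha^2m/2\rceil,\qquad k=\Big\lfloor\frac\alpha\varepsilon\min\Big\{1,\sqrt{(1+\varepsilon D_0)/m'}\Big\}\Big\rfloor .$$
Since $m\le\varepsilon^{-2}$, we have $m'\varepsilon^2\le\alpha^2$. So $k\ge1$ and $m'k=\Omega(r(D_0))$. Moreover, $\varepsilon k\le\alpha$ and $\varepsilon^2m'k^2\le\alpha^2(1+\varepsilon D_0)$.

If $\varepsilon D_0\le1$, the first term of the minimum bounds the left side of (3) by $2\alpha^2d$. Otherwise $\varepsilon m'k^2\le2\alpha^2D_0$, and the second term bounds it by
$$\alpha d+2\alpha^2D_0(1+\eta d)\le(\alpha+4\alpha^2)d .$$
So (3) holds for small $\alpha$.

(ii) Use the graded stream with $m'=\min\{m,d\}$ and $k=\lfloor\alpha/\varepsilon\rfloor$. Then (4) holds, which gives $\Omega((d/\varepsilon)\min\{m,d\}\log N)$ bits. Part (i) gives $\Omega((d/\varepsilon)\sqrt m\log N)$ bits. The larger of these two bounds implies the claim. $\square$

For $d\ge m/\varepsilon$, part (i) gives $\Omega((dm/\varepsilon)\log N)$ bits even when an overestimate of $(\varepsilon/m)\|A\|_F^2$ is allowed. The optimality of P2 thus does not depend on demanding exact one-sidedness.

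## 6 Conclusion

Never overestimating is free for heavy hitters, but for matrices it can cost the whole $\sqrt m$ advantage of randomization. The bounds above determine that cost up to logarithmic factors, for $m\le1/\varepsilon^2$.

Besides removing those factors, two questions remain. Our sites store a $d\times d$ matrix, and we do not know whether much less space suffices at the same communication. Our upper bounds for real rows also count real numbers, and the exact bit complexity for floating-point inputs is open.

## Appendix A: Proof of Lemma 2

Put $H_t=Y_t-Z_t$ and $J_t=(\xi_t-p_t)M_t-\xi_tM_t^2$, so that $H_t=\Gamma_t(H_{t-1}+J_t)\Gamma_t^T$. For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. Therefore
$$\mathbf E\,e^{(\xi_t-p_t)x-\xi_tx^2}\le e^{-p_tx}(1+p_tx)\le1 .$$
Applying this to the eigenvalues of $M_t$ gives $\mathbf E_{t-1}e^{J_t}\preceq I$, where $\mathbf E_{t-1}$ conditions on $\xi_1,\dots,\xi_{t-1}$. The Golden–Thompson inequality $\operatorname{tr}e^{H+J}\le\operatorname{tr}(e^He^J)$ then yields
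$$\mathbf E_{t-1}\operatorname{tr}e^{H_{t-1}+J_t}\le\operatorname{tr}e^{H_{t-1}} .$$

Let $H$ be symmetric with positive part $H_+$, and let $\|\Gamma\|\le1$. Then $\Gamma H\Gamma^T\preceq\Gamma H_+\Gamma^T$, and the ordered eigenvalues of the latter are at most those of $H_+$. Hence
$$\operatorname{tr}e^{\Gamma H\Gamma^T}\le\operatorname{tr}e^{H_+}\le\operatorname{tr}e^H+k .$$
This holds for every such $\Gamma$, so $\Gamma_t$ may depend on $\xi_t$.

It follows that $\operatorname{tr}e^{H_t}+k(N-t)$ is a nonnegative supermartingale with initial value $k(N+1)\le2kN$. By Ville's inequality, it ever reaches $e^L$ with probability at most $2kNe^{-L}$. Otherwise $H_t\preceq LI$ for all $t$. $\square$

## Appendix B: Proof of Lemma 5

Let $G=\sum aa^T$, summed over the samples replayed so far. Every row has weight at least $1$, so $1/p\le\tau$. Thus
$$G\preceq T\preceq\kappa G,\qquad\text{where }\kappa=1+\tau\le2\beta N .$$
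In particular, $T$ and $G$ have the same range. The potential $\rho=\ln(\operatorname{pdet}T/\operatorname{pdet}G)$ starts at $0$ and never exceeds $d\ln\kappa$.

For the next sample $a$, let $u=a^TG^+a$, with $u=\infty$ if $a$ is outside the range of $G$. Let $\lambda=u/(1+u)\in[0,1]$. This is the ordinary leverage score of $a$ among the rows replayed so far, itself included. We claim that the change $\Delta\rho$ caused by $a$ satisfies
$$\ell_0\omega/2\le\Delta\rho+2\lambda(1+\ln\kappa).$$
There are three cases.

- If $u\le1$, then (2) gives $\Delta\rho\ge\ell_0\omega/2-\ln(1+u)$, and $\ln(1+u)\le u\le2\lambda$.
- If $1<u<\infty$, then $p\ell=a^TT^+a\ge u/\kappa$. So $\Delta\rho\ge\ln\frac{1+u/\kappa}{1+u}\ge-\ln\kappa$.
- If $u=\infty$, both pseudodeterminants are multiplied by the same squared distance, so $\Delta\rho=0$.

In the last two cases, the claim follows from $2\lambda\ge1$ and $\ell_0\omega/2\le1$. Summing over the replay gives
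$$\Lambda\le16L\Big(d\ln\kappa+2(1+\ln\kappa)\sum_i\lambda_i\Big).$$

Now reveal the random order from last to first. Given the samples in positions after $i$, the $i$th sample is uniform among the remaining $i$. Their leverage scores sum to at most $d$, so $\lambda_i$ has conditional mean at most $d/i$. Using $e^\lambda\le1+2\lambda$ on $[0,1]$, we obtain
$$\mathbf E\,e^{\sum_i\lambda_i}\le e^{2d(1+\ln N)} .$$
By Markov's inequality, except with probability $\delta/(4N)$,
$$\sum_i\lambda_i\le2d(1+\ln N)+\ln(4N/\delta)=O(dL).$$
Hence $\Lambda=O(dL^2\ln(2\beta N))$. $\square$
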